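# Sharp Limits of Benign Overfitting under Non-Gaussian Fusion of Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Xia (2026) proved that the effective-rank certificate for benign overfitting passes from two inputs to their concatenation. This gives a closure law for jointly Gaussian regression. We determine how much protection remains when each input is Gaussian but the joint law is not. When both marginal regression problems are exactly Gaussian, the fused risk is bounded under every joint law if and only if the spectral mass common to the two inputs is at most a constant multiple of their tail mass. Beyond this threshold the risk can diverge, although the Gaussian model with the same joint covariance is benign. No fixed pair of certified covariances is safe: each admits a single distribution with two benign, informative marginal tasks and unbounded fused risk. When the noise is independent of the fused input, we find the worst-case variance up to universal constants and a vanishing term. This yields a second, weaker condition that is necessary and sufficient for closure in that model.

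## 1 Introduction

A minimum-norm interpolator can fit noisy responses exactly and still predict almost optimally. Bartlett et al. (2020) traced this behavior to the covariance spectrum. A few large eigenvalues carry the signal, and a long tail of small ones absorbs the noise. The tail acts as a ridge penalty whose size is its total mass.

Liu and Xia (2026) asked what happens when two such inputs are concatenated. They showed that the spectral conditions of Bartlett et al., once verified for each input, hold for every joint covariance. For jointly Gaussian data with bounded signal, the fused interpolator is then benign. The appeal of this law is that the dependence between the inputs need not be known. Its extension beyond Gaussian data was left open.

Joint Gaussianity is itself a strong assumption about dependence. Two sensors that nearly always agree, and occasionally conflict, can each be exactly Gaussian without being jointly Gaussian. We therefore keep every marginal assumption and ask: *for which pairs of certified spectra is fusion safe under every joint law?*

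The answer depends on three numbers. Let $\lambda_{r,1}\ge\lambda_{r,2}\ge\cdots$ be the eigenvalues of input $r\in\{1,2\}$, and put $\mu_j=\min(\lambda_{1,j},\lambda_{2,j})$. At sample size $n$, define

$$
S=\sum_{j>n}(\lambda_{1,j}+\lambda_{2,j}),\qquad
\Phi=\mu_1\log n+\sum_{j\le n}\mu_j,\qquad
\Psi=\frac1n\sum_{j\le n}(j+\log n)\mu_j. \tag{1}
$$

The tail mass $S$ is the implicit ridge penalty. We show that $\Phi$ is the penalty needed when only the two marginal tasks are known to be Gaussian. The quantity $\Psi\le2\Phi$ is the penalty needed when the fused response is linear with independent noise.

### 1.1 Related Work

**Benign overfitting and fusion.** The closest work is Liu and Xia (2026). Their example of two benign marginals with a harmful fusion lies outside the certified regime, changes with $n$, and has vanishing marginal signal. Our Theorem 3 gives up joint Gaussianity and obtains an example that is certified, fixed, informative in both marginals, and of unbounded risk. Upper bounds for a single input are known for Gaussian features (Koehler et al., 2021), sub-Gaussian whitened features (Tsigler and Bartlett, 2023), and under moment assumptions (Lecué and Shang, 2022; Adamczak et al., 2026). Moment equivalence does not survive concatenation, because a difference of two Gaussian variables can have arbitrarily large kurtosis.

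**Failures of Gaussian universality.** Shamir (2022) and Zhou et al. (2023) give examples in which the norm of the tail does not concentrate. Barzilai and Shamir (2026) show that minimum-$\ell_1$ interpolation can fail for Rademacher inputs. In our examples the norm is Euclidean and the tail Gram matrix is asymptotically scalar. The failure comes from the interaction of the leading coordinates.

**Distribution-free ridge regression.** Rare points of high leverage are a known obstacle to linear prediction (Shamir, 2015; Vaškevičius and Zhivotovskiy, 2023). Sign changes are a classical way to produce marginally but not jointly normal variables (Melnick and Tenenbein, 1982). Our constructions combine these ideas under prescribed marginals.

Our upper bounds follow the exchangeability method of Mourtada and Rosasco (2022) and Vaškevičius and Zhivotovskiy (2023). For $k$ features of norm at most $B$ and penalty $S$, the former bound the expected leverage by $(1+B^2/S)k/n$. The latter treat misspecified responses when $S\gtrsim B^2$. The sharp thresholds need two further steps. Lemma 7 replaces the full spectrum by the coordinatewise minimum $\mu_j$. Lemma 8 charges the $j$th eigenvalue a factor $j+\log n$ in place of the dimension.

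### 1.2 Overview of Results

**A threshold for Gaussian marginal tasks.** If $\Phi\le cS$, the Gaussian risk guarantee holds under every joint law. If $\Phi\ge S$, some joint law has fused risk at least a constant multiple of $\Phi/S$. The spectra that Liu and Xia use to illustrate benign fusion satisfy $\Phi/S\to\infty$.

**No fixed pair is protected.** For any two fixed certified covariances, one distribution makes the fused risk diverge along a subsequence of sample sizes. Each input alone is benign and explains at least half of the response variance.

**A threshold for independent noise.** The worst-case variance over all couplings is of order $\Psi/S$, up to a vanishing term. In this model every fixed certified pair is protected.

For illustration, let both spectra have $d$ unit eigenvalues followed by $n^3$ equal eigenvalues of total mass $a$. Suppose $1\le d=o(n)$ and $0<a=o(n)$, so that both are certified.

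| Class of joint laws | Fusion is protected when |
|---|---|
| Jointly Gaussian (Liu and Xia) | always |
| Any coupling, independent noise | $a\gg d(d+\log n)/n$ |
| Any law with Gaussian marginal tasks | $a\ge C(d+\log n)$ |

The second condition is exact, and the third is sharp up to the constant.

### 1.3 Organization

Section 2 fixes the setting. Sections 3–5 state the three results, and Section 6 discusses their scope. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. Every object may depend on $n$ unless it is called fixed. The letters $c,C$ denote positive universal constants, $L=\log n$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathbb E^\circ W\le a_n$ if $\mathbb E[W\mathbf 1_{\mathcal G}]\le a_n$ for some training events $\mathcal G$ with $\mathbb P(\mathcal G)\to1$.

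### 2.2 Inputs and the minimum-norm interpolator

The inputs $X_r\sim\mathcal N(0,\Sigma_r)$ take values in Euclidean or separable Hilbert spaces. Their principal coordinates are $\sqrt{\lambda_{r,j}}Z_{r,j}$, and finite spectra are padded with zeros. A *coupling* is any law of $X=(X_1,X_2)$ with these marginals.

Given $n$ independent copies of $(X,Y)$, with design $\mathbf X$ and responses $y$, put

$$
K=\mathbf X\mathbf X^\top,\qquad \widehat w=\mathbf X^\top K^{-1}y,\qquad \mathcal R(w)=\mathbb E(Y-w^\top X)^2.
$$

The fusion is *benign* if $\mathcal R(\widehat w)-\inf_w\mathcal R(w)\to0$ in probability. Benignity of a marginal task is defined in the same way from $(X_r,Y)$.

### 2.3 The certificate

Fix $b_0>0$. For a covariance $\Sigma$ with eigenvalues $\lambda_j$, let $k^*$ be the least $k$ such that $\sum_{j>k}\lambda_j\ge b_0n\lambda_{k+1}>0$. We call $\Sigma$ *certified* if

$$
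\operatorname{tr}\Sigma=o(n\|\Sigma\|),\qquad k^*=o(n),\qquad
n\sum_{j>k^*}\lambda_j^2=o\Big(\big(\textstyle\sum_{j>k^*}\lambda_j\big)^2\Big).
$$

This is the class $\mathsf B^{\mathrm{FS}}$ of Liu and Xia, who show that it does not depend on $b_0$. A Gaussian task with certified covariance, bounded noise variance, and coefficient $b$ satisfying $\|b\|^2\|\Sigma\|=O(1)$ is benign (Bartlett et al., 2020, Theorem 4; Liu and Xia, 2026, Section 3.1).

**Throughout, $\Sigma_1$ and $\Sigma_2$ are certified.** Their ranks are then much larger than $n$, so Gram matrices of up to $n+1$ samples are almost surely invertible under every coupling.

## 3 Fusion of Two Gaussian Regression Tasks

### 3.1 The threshold

A law of $(X_1,X_2,Y)$ is *marginally Gaussian* if $(X_1,Y)$ and $(X_2,Y)$ are each centered Gaussian and $\mathbb EY^2=1$. We write $b_r$ and $\tau_r^2$ for the coefficient and Bayes risk of marginal task $r$.

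A deterministic vector $w=(w_1,w_2)$ is *admissible* if $S\|w\|^2=o(n)$ and $w_r^\top\Sigma_rw_r=O(1)$ for $r=1,2$. The bounded-signal condition $\|w\|^2\max_r\|\Sigma_r\|=O(1)$ of Liu and Xia implies admissibility.

**Theorem 1 (Threshold for marginally Gaussian laws).**

1. *Every sequence of marginally Gaussian laws satisfies $\mathbb E^\circ\mathcal R(\widehat w)\le C(1+\Phi/S)^2$.*
2. *If in addition $\Phi\le cS$, or the laws are jointly Gaussian, then $\mathbb E^\circ\mathcal R(\widehat w)\le\mathcal R(w)+o(1)$ for every admissible $w$.*
3. *Suppose $\Phi\ge S$, and let $\varepsilon=\varepsilon_n\in(0,1]$. There are marginally Gaussian laws whose two marginal tasks are benign, with $\tau_1^2,\tau_2^2\le1/2$, and for which*
$$
\mathbb P\{\mathcal R(\widehat w)\ge c\varepsilon\,\Phi/S\}\ge1-C\varepsilon-o(1).
$$

**Remark.** Part 2 gives benign fusion whenever the fused population coefficient is admissible, so it extends the closure law to the region $\Phi\le cS$. It also has a consequence that uses only marginal information. If $\|b_r\|^2\|\Sigma_r\|=O(1)$ for both inputs, then the coefficient of the input with larger $\|\Sigma_r\|$, padded with zeros, is admissible. Hence

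$$
\mathbb E^\circ\mathcal R(\widehat w)\le\max(\tau_1^2,\tau_2^2)+o(1). \tag{2}
$$

The laws in part 3 meet these marginal assumptions and violate (2) once $\Phi\ge CS$. The jointly Gaussian case of part 2 is the familiar benchmark and is included for comparison. See Appendix B for the proof.

**Corollary 2.** *The fused risk is bounded in probability for every sequence of marginally Gaussian laws if and only if $\Phi=O(S)$. If $\Phi/S\to\infty$, the laws in part 3 can be chosen so that $\mathcal R(\widehat w)\to\infty$ in probability, while the jointly Gaussian laws with the same covariance of $(X_1,X_2,Y)$ have benign fusion.*

### 3.2 Case study: one rare sign change

Let both spectra consist of one unit eigenvalue and $n^3$ eigenvalues $n^{-3}$. This is the benign example in the first row of Table 1 of Liu and Xia. Here $S\sim2$ and $\Phi\sim\log n$.

Take independent standard Gaussians $Y,G$, and set

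$$
Z_{1,1}\propto Y+G,\qquad Z_{2,1}\propto(1+\delta)Y+sG,\qquad \delta\asymp n^{-1/2}.
$$

The sign $s$ is $-1$ when $|G|$ exceeds a threshold of tail probability of order $\varepsilon/n$, and is $1$ otherwise. All other coordinates are independent.

For small fixed $\varepsilon$, a typical training set contains no sign change. A rescaled difference of the two leading coordinates then reproduces $Y$, at a smaller norm than the tail would need. The interpolator uses this difference. Its rare test errors contribute risk at least $c\varepsilon\log n$.

## 4 Failure for Every Fixed Pair of Covariances

For fixed covariances $S\to0$, so $\Phi/S\to\infty$. The laws in Theorem 1 still vary with $n$. The next result removes that dependence.

**Theorem 3 (No fixed pair is protected).** *Let $\Sigma_1,\Sigma_2$ be any fixed certified covariances. There is one marginally Gaussian law, independent of $n$, such that both marginal tasks are benign with $\tau_1^2,\tau_2^2\le1/2$, and $\mathcal R(\widehat w)\to\infty$ in probability along a subsequence of sample sizes.*

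**Remark.** The theorem covers, for example, the benign spectra $\lambda_j=j^{-1}\log^{-\beta}(j+1)$, $\beta>1$, of Bartlett et al. Both marginal coefficients in the construction have finite norm. By (2), no jointly Gaussian law with these marginal tasks behaves in this way. See Appendix C for the proof.

## 5 Fusion with Independent Noise

Now let $X$ follow any coupling, and let $Y=b^\top X+\xi$ with $\xi\sim\mathcal N(0,\sigma^2)$ independent of $X$. Given the design, the noise contributes $\sigma^2\mathcal V$ to the expected excess risk, where

$$
\mathcal V=\mathbb E_X\|K^{-1}\mathbf XX\|^2
$$

and $\mathbb E_X$ averages over the test input.

**Theorem 4 (Worst-case variance).**

1. *Every sequence of couplings satisfies $\mathbb E^\circ\mathcal V\le C\Psi/S+o(1)$.*
2. *Some sequence of couplings satisfies $\mathcal V\ge c\Psi/S-o(1)$ with probability at least $3/4-o(1)$.*

**Corollary 5 (Exact closure condition).** *Let $\sigma^2\asymp1$ and $\|b\|^2\max_r\|\Sigma_r\|=O(1)$. The fusion is benign for every sequence of couplings if and only if $\Psi=o(S)$. This condition holds for every fixed certified pair.*

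**Remark.** With $b=0$, the lower bound satisfies every hypothesis of the closure law except joint Gaussianity. For instance, two copies of the certified covariance $\operatorname{diag}(1,n^{-4}I_{n^3})$ from Section 3.5 of Liu and Xia give $\Psi/S\asymp\log n$. The last assertion shows that the example of Theorem 3 cannot have both a finite-norm fused coefficient and independent Gaussian noise of positive variance. See Appendix D for the proofs.

## 6 Conclusion

The certificate is closed under fusion, but its guarantee on risk needs more than Gaussian marginals. The missing ingredient is enough tail mass to control the directions in which the two inputs can almost cancel. The required mass is $\Phi$ for Gaussian marginal tasks and $\Psi$ for independent noise.

Two quantitative questions remain. Above the first threshold, our bounds on the worst risk are linear and quadratic in $\Phi/S$. Also, Theorem 1(3) does not bound the norm of the fused population coefficient. With such a bound and dependent noise, our results place the threshold only between $\Psi$ and $\Phi$. Finally, all our lower bounds come from large errors on rare test points, so they make no claim about bounded losses such as classification error.

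## Appendix A. Common Tools

### A.1 Gaussian estimates

We use four standard facts.

**(G1)** For $d\le N$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012).

**(G2)** For independent $g_j\sim\mathcal N(0,I_N)$ and summable $a_j\ge0$, with probability at least $1-2e^{-N}$,
$$
\Big\|\sum_ja_j(g_jg_j^\top-I)\Big\|\le C\Big(\sqrt{N\textstyle\sum_ja_j^2}+N\max_ja_j\Big).
$$
This is Bernstein's inequality combined with a net, as in Bartlett et al. (2020).

**(G3)** If $\zeta\sim\mathcal N(0,\Lambda)$, then $\mathbb P\{\|\zeta\|^2>2\operatorname{tr}\Lambda+3t\|\Lambda\|\}\le e^{-t}$ (Laurent and Massart, 2000).

**(G4)** Let $W\subset\mathbb R^N$ have bounded dimension. Let $P$ project onto the span of $k=o(N)$ independent standard Gaussian vectors that are independent of $W$. Then $\|PP_W\|\to0$ in probability, because $\mathbb E\operatorname{tr}(PP_W)\le Ck/N$, with $C$ the dimension bound.

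### A.2 Head and tail

At level $\gamma$, the *head* consists of the principal coordinates with variance above $\gamma S/n$, and the *tail* consists of the rest. Let $k$ be the total head dimension and $m=\#\{j:\mu_j>\gamma S/n\}$. Write $h$ for the head of $X$, $H$ for the head design, and $T$ for the tail Gram matrix. Thus $K=HH^\top+T$.

**Lemma 6.** *There is a sequence $\gamma_n\to0$ such that the following holds for $\gamma=\gamma_n$ (the fine split) and for $\gamma=1$ (the coarse split).*

*We have $k=o(n)$ and $\sum_{m<j\le n}\mu_j=o(S)$. The tail variances sum to $(1+o(1))S$, and their squares sum to $o(S^2/n)$. Under every coupling, for up to $n+1$ samples,*

$$
S_-I\preceq T\preceq S_+I \tag{3}
$$

*with probability at least $1-Ce^{-n}$. Here $S_-\le S\le S_+$ are deterministic and $S_-=(1-o(1))S$. For the fine split $S_+=(1+o(1))S$, and for the coarse split $S_+=CS$.*

*Proof.* Consider the eigenvalues of both inputs beyond their cutoffs $k^*$. Let $S^*$ be their sum and $Q$ the sum of their squares. Any $2n$ of them sum to at most $\sqrt{2nQ}=o(S^*)$. Hence $S\sim S^*$ and $\epsilon^2:=nQ/S^2\to0$.

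Put $\gamma_n=\sqrt\epsilon$ and let $\gamma\in[\gamma_n,1]$. At most $n\epsilon^2/\gamma^2=o(n)$ of these eigenvalues exceed $\gamma S/n$, and those that do sum to at most $S\epsilon^2/\gamma=o(S)$. There are $o(n)$ eigenvalues before the cutoffs. Those among them that fall in the tail have sum $o(S)$ and sum of squares $o(S^2/n)$. This proves the claims about $k$ and the tail variances.

For $j>m$, bound $\mu_j$ by the $j$th eigenvalue of the input with the shorter head. Cauchy–Schwarz then gives $\sum_{m<j\le n}\mu_j=o(S)$.

Finally, $T$ is the sum of the two marginal tail Gram matrices. Applying (G2) to each gives $\|T-SI\|\le(C\gamma+o(1))S$. The lower bound for the coarse split follows because its tail contains the fine tail. ∎

Let $\widehat\theta$ be the head part of $\widehat w$. The tail part fits $y-H\widehat\theta$, so on the event (3),

$$
\|y-H\widehat\theta\|^2\le S_+\|\widehat w\|^2. \tag{4}
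$$

### A.3 Only the smaller spectrum matters

**Lemma 7.** *Let $H$ be the head design of $n'\in[n/3,n]$ samples, let $\Pi=(H^\top H+SI)^{-1}$, and let $h$ be a fresh head vector. With probability at least $1-4e^{-cn}$ over $H$, the vector $\Pi^{1/2}h$ is conditionally a sum of two centered Gaussian vectors, possibly dependent. Each has a covariance of rank at most $k$ whose $j$th eigenvalue is at most*

$$
\nu_j:=16(\mu_j/S+1/n).
$$

*For a jointly Gaussian coupling, the same holds with $\mu_j$ replaced by $0$.*

*Proof.* Write $h=(h^{(1)},h^{(2)})$ and $H=[H_1,H_2]$. Then $H_r=\mathbf Z_rA_r^{1/2}$, where $A_r$ is the covariance of $h^{(r)}$ and $\mathbf Z_r$ is standard Gaussian. By (G1), we may assume that both $\mathbf Z_r$ have singular values in $[\sqrt{n'}/2,2\sqrt{n'}]$.

The covariance of $\Pi^{1/2}(h^{(1)},0)$ has the same nonzero eigenvalues as $A_1^{1/2}\Pi_{11}A_1^{1/2}$. By block inversion,

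$$
(A_1^{1/2}\Pi_{11}A_1^{1/2})^{-1}=SA_1^{-1}+S\,\mathbf Z_1^\top(H_2H_2^\top+SI)^{-1}\mathbf Z_1.
$$

The first term has $j$th smallest eigenvalue $S/\lambda_{1,j}$. For the second, note that $\lambda_j(H_2H_2^\top)\le4n'\lambda_{2,j}$. Restrict to vectors $x$ with $\mathbf Z_1x$ orthogonal to the top $j-1$ eigenvectors of $H_2H_2^\top$. The min–max principle shows that the second term has $j$th smallest eigenvalue at least

$$
\frac{Sn'/4}{4n'\lambda_{2,j}+S}=\Big(\frac{16\lambda_{2,j}}S+\frac4{n'}\Big)^{-1}.
$$

The larger of the two bounds is at least $1/\nu_j$. The vector $\Pi^{1/2}(0,h^{(2)})$ is treated symmetrically.

If $h$ is jointly Gaussian, (G1) gives $H^\top H\succeq(n'/4)\operatorname{Cov}(h)$. The Gaussian vector $\Pi^{1/2}h$ then has covariance at most $(4/n')I$. ∎

## Appendix B. Proofs for Gaussian Marginal Tasks

### B.1 Theorem 1, parts 1 and 2

Use the fine split. In the jointly Gaussian case, read $\Phi$ as $0$ throughout this proof, as Lemma 7 allows.

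**Step 1: deleted residuals.** Add the test point to the sample with index $0$, and put $N=n+1$. In Steps 1 and 2, the matrices and the vector $y$ refer to all $N$ points. Define

$$
\Omega=K^{-1},\qquad \ell_i=h_i^\top\Big(\sum_{j\ne i}h_jh_j^\top+SI\Big)^{-1}h_i.
$$

The Sherman–Morrison formula gives

$$
\sum_i\frac{\ell_i}{1+\ell_i}=\operatorname{tr}\big[H(H^\top H+SI)^{-1}H^\top\big]\le k. \tag{5}
$$

Let $\mathcal A$ be the event that (3) holds and

$$
\max_i\ell_i\le\eta:=C\Big(\frac\Phi S+\frac{k+L}n\Big).
$$

This event is symmetric in the $N$ points. Lemma 7, (G3), and a union bound give $\mathbb P(\mathcal A^c)\le n^{-4}$.

The error at point $i$ of the interpolator trained on the other points is $D_i=(\Omega y)_i/\Omega_{ii}$. On $\mathcal A$, since $S_+\ge S$,

$$
\Omega_{ii}\ge\big[(HH^\top+S_+I)^{-1}\big]_{ii}\ge\frac1{S_+(1+\ell_i)}.
$$

For a deterministic $w$, put $e=y-\mathbf Xw$, $u=S_-\Omega e$, and $v=S_-\Omega\mathbf Xw$. We have $0\preceq S_-\Omega\preceq I$, and $\mathbf X^\top\Omega\mathbf X$ is a projection. Therefore

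$$
|D_i|\le\frac{S_+}{S_-}(1+\ell_i)|u_i+v_i|,\qquad
\|u\|^2+\|e-u\|^2\le\|e\|^2,\qquad
\|v\|^2\le S\|w\|^2. \tag{6}
$$

By exchangeability, $\mathbb E[D_0^2\mathbf 1_{\mathcal A}]=N^{-1}\mathbb E[\|D\|^2\mathbf 1_{\mathcal A}]$. Taking $w=0$ bounds this by $2(1+\eta)^2$.

**Step 2: leading constant one.** Under the hypotheses of part 2, we have $(1+\eta)^2\le2$ if $c$ is small. Put $\alpha=\sqrt{(k+1)/n}$ and $F=\{i:\ell_i>\alpha\}$. By (5), $|F|\le2k/\alpha=o(n)$. Using $\|u_F\|\le\|e-u\|+\|e_F\|$ and (6), we obtain on $\mathcal A$

$$
\sum_i(1+\ell_i)^2u_i^2\le(1+\alpha)^2\|u\|^2+\|u_F\|^2
\le(1+\alpha)^2\|e\|^2+3\|e\|\|e_F\|.
$$

For admissible $w$, each $e_i$ is a sum of three centered Gaussian variables of bounded variance. Its fourth moment is bounded, so

$$
\mathbb E\|e_F\|^2\le(2k/\alpha)^{1/2}\Big(\mathbb E\sum_ie_i^4\Big)^{1/2}=o(n).
$$

Also $\|v\|^2=o(n)$ and $\mathbb E\|e\|^2=N\mathcal R(w)=O(n)$. The Cauchy–Schwarz and Minkowski inequalities now give $\mathbb E[D_0^2\mathbf 1_{\mathcal A}]\le\mathcal R(w)+o(1)$.

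**Step 3: the exceptional event.** Return to the $n$ training points. Let $\mathcal G$ be the event that they satisfy (3), the conclusion of Lemma 7, and $\|y\|^2\le2n$. On $\mathcal G$ we have $\|\widehat w\|^2\le2n/S_-$. By (4),

$$
\|\Pi^{-1/2}\widehat\theta\|^2=\|H\widehat\theta\|^2+S\|\widehat\theta\|^2\le Cn.
$$

Given the training set, $\widehat w^\top X$ is therefore a sum of four centered Gaussian variables: two from Lemma 7 and two from the tails. Each has variance at most $Cn(1+\eta)$. By Cauchy–Schwarz,

$$
\mathbb E[D_0^2\mathbf 1_{\mathcal G\cap\mathcal A^c}]\le Cn(1+\eta)\,\mathbb P(\mathcal A^c)^{1/2}=o(1+\eta).
$$

Since $\mathbb E[\mathcal R(\widehat w)\mathbf 1_{\mathcal G}]=\mathbb E[D_0^2\mathbf 1_{\mathcal G}]$, both parts follow. ∎

### B.2 Theorem 1, part 3

**Step 1: the law.** Use the coarse split. Since $\Phi\ge S$, Lemma 6 gives $m\ge1$ and

$$
\Phi\le2\mu_1(L+\rho),\qquad\text{where }\rho:=\sum_{j=2}^m\mu_j/\mu_1=o(n).
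$$

Put

$$
\delta^2=\frac{900S_+}{n\mu_1},\qquad \omega=\frac{\varepsilon(L+\rho)}n.
$$

Both tend to zero, and $\omega/\delta^2\ge c\varepsilon\Phi/S$.

Let $Y,G_1,\dots,G_m$ be independent standard Gaussians. Choose $z$ with $\mathbb E[G_1^2\mathbf 1\{|G_1|>z\}]=\omega$, so that $z\to\infty$. Let $s=-1$ if $|G_1|>z$ and $s=1$ otherwise. Define

$$
Z_{1,1}=\frac{Y+G_1}{\sqrt2},\qquad
Z_{2,1}=\frac{(1+\delta)Y+sG_1}{\sqrt{1+(1+\delta)^2}},
$$

and set $Z_{1,j}=G_j$, $Z_{2,j}=sG_j$ for $2\le j\le m$. All remaining standardized coordinates are independent standard Gaussians.

Because $s$ is an even function of $G=(G_1,\dots,G_m)$, the vector $sG$ is standard Gaussian and independent of $Y$. The law is thus marginally Gaussian. Its marginal tasks have $\|b_r\|^2\|\Sigma_r\|\le1$ and $\tau_r^2\le1/2$, so both are benign.

**Step 2: cancelling the observed sign changes.** Let $F$ be the set of training rows with $s=-1$, and let $g_j\in\mathbb R^F$ collect the values of $G_j$ on those rows. We claim that, with probability at least $1-C\varepsilon-o(1)$, there are numbers $v_j$ satisfying

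$$
g_1+\sum_{j=2}^mv_jg_j=0,\qquad \sum_{j=2}^m\frac{v_j^2}{\mu_j}\le\frac1{\mu_1}. \tag{7}
$$

Suppose first that $\rho\le L$. Then $\omega\le2L/n$, which forces $z^2\ge L$. Hence $\mathbb E|F|\le n\omega/z^2\le2\varepsilon$, and $v=0$ works whenever $F$ is empty.

Now suppose $\rho>L$, and fix a small constant $c_1\le1/2$. Since $\mathbb E\|g_1\|^2=n\omega\le2\varepsilon\rho$, we have $|F|\le\|g_1\|^2\le c_1\rho$ with probability at least $1-2\varepsilon/c_1$. Condition on the training values of $G_1$ and apply (G2) with $N=\lfloor c_1\rho\rfloor$, adding independent rows if necessary. For small $c_1$ this gives, with probability $1-o(1)$,

$$
M:=\sum_{j=2}^m\mu_jg_jg_j^\top\succeq\frac{\rho\mu_1}2I.
$$

Then $v_j=-\mu_jg_j^\top M^{-1}g_1$ satisfies (7), because $\sum_jv_j^2/\mu_j=g_1^\top M^{-1}g_1\le2c_1/\mu_1$.

**Step 3: a short interpolant.** Consider the linear predictor

$$
\frac1\delta\Big[\sqrt{1+(1+\delta)^2}\,Z_{2,1}-\sqrt2\,Z_{1,1}+\sum_{j=2}^mv_j(Z_{2,j}-Z_{1,j})\Big]
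=Y+\frac{s-1}\delta\Big(G_1+\sum_{j=2}^mv_jG_j\Big).
$$

By (7) it interpolates, and its coefficient vector has squared norm at most $9/(\delta^2\mu_1)$. Minimality of $\widehat w$ and (4) give

$$
\|y-H\widehat\theta\|^2\le n/100. \tag{8}
$$

**Step 4: the risk.** For any $w$, write the contribution of the two leading coordinates to $w^\top X$ as $a(Y+G_1)+a'((1+\delta)Y+sG_1)$. Put $\beta=a+a'$ and $\alpha=1-\beta-\delta a'$. Then

$$
\mathbb E[Y-w^\top X\mid Y,G_1]=\alpha Y-(a+sa')G_1,
$$

so Jensen's inequality gives

$$
\mathcal R(w)\ge\alpha^2+(1-\omega)\beta^2+\omega(a-a')^2. \tag{9}
$$

Take $w=\widehat w$, and let $g$ be the training column of $G_1$. On the rows outside $F$, the vector $y-H\widehat\theta$ equals $\alpha y-\beta g$ plus a combination of at most $k$ independent standard Gaussian columns. These columns are independent of $(y,g)$.

The Gram matrix of $(y,g)$ on those rows is $n(I+o_{\mathbb P}(1))$, since the deleted rows have expected total squared norm at most $2n\omega=o(n)$. By (G4) and (8), $|\alpha|,|\beta|\le1/8$, outside an additional event of probability $o(1)$.

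It follows that $\delta a'\ge3/4$, and so $|a-a'|=|2a'-\beta|\ge1/\delta$. By (9), $\mathcal R(\widehat w)\ge\omega/\delta^2\ge c\varepsilon\Phi/S$. ∎

### B.3 Corollary 2

If $\Phi=O(S)$, apply part 1 and Markov's inequality. Otherwise, pass to a subsequence on which $\Phi/S\to\infty$ and take $\varepsilon=\sqrt{S/\Phi}$ in part 3. The risk then diverges in probability.

With this choice $\delta^2/\omega\to0$. If $\mathcal R(w)\le1$, then (9) gives $|\beta|\le2$ and $|a-a'|\le\omega^{-1/2}$, so $\delta a'=o(1)$ uniformly in $w$. Using (9) again gives $\inf_w\mathcal R(w)\ge1/2-o(1)$.

The jointly Gaussian law with the same covariance has the same risk function and the same marginal tasks. By (2) it satisfies $\mathbb E^\circ\mathcal R(\widehat w)\le1/2+o(1)$. Its fusion is therefore benign. ∎

## Appendix C. Proof for Fixed Covariances

We prove Theorem 3. Both covariances have infinite rank, so every $\mu_j$ is positive.

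**Step 1: a family of laws.** Let $Y,G_1,G_2,\dots$ be independent standard Gaussians. Using independent uniform variables, define signs $s_j$ with $\mathbb P(s_j=-1)=p_j$. Set $Z_{1,1}=(Y+G_1)/\sqrt2$ and $Z_{1,j}=G_j$ for $j\ge2$. Starting from $Y_0=Y$, define

$$
Z_{2,j}=Y_{j-1}\sin\delta_j+s_jG_j\cos\delta_j,\qquad
Y_j=Y_{j-1}\cos\delta_j-s_jG_j\sin\delta_j.
$$

These are rotations of the independent standard Gaussians $Y,s_1G_1,s_2G_2,\dots$. Every choice of parameters therefore gives a marginally Gaussian law. With $\pi_j=\prod_{i\le j}\cos\delta_i$,

$$
Y=\sum_{i\le j}\pi_{i-1}\sin\delta_i\,Z_{2,i}+\pi_jY_j. \tag{10}
$$

Fix $\delta_1=\pi/4$ and $p_1=1/2$. Then $\tau_1^2,\tau_2^2\le1/2$. If $\sum_j\sin^2\delta_j/\mu_j<\infty$, both marginal coefficients have finite norm, and both marginal tasks are benign.

**Step 2: one stage.** Let $j\ge2$. Suppose $\delta_i\in(0,\pi/4]$ and $p_i\in(0,1/2]$ have been fixed for $i<j$. Write $X^{(j)}$ for the input with $\delta_i=p_i=0$ for all $i>j$.

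Let $\mathcal L$ be the span of the $2j-2$ variables $Z_{r,i}$ with $i<j$. Together with $Y$, they span the $2j-1$ linearly independent variables $Y,G_i,s_iG_i$ with $i<j$. Hence the $L^2$ distance $\tau$ from $Y$ to $\mathcal L$ is positive.

Let $n\to\infty$ with $j$ fixed, use the coarse split, and set

$$
\sin^2\delta_j=\frac{20S_+}{\tau^2\mu_jn},\qquad p_j=\frac{\sqrt S}n.
$$

Since $S\to0$, the first $j$ coordinates of both inputs eventually lie in the head. Also, with probability tending to one, $s_j=1$ on every training row. On that event $Y_{j-1}=(Z_{2,j}-Z_{1,j}\cos\delta_j)/\sin\delta_j$ on the training set. By (10), there is an interpolant of squared norm at most $2/(\mu_j\sin^2\delta_j)+O(1)$. Thus (4) gives

$$
\|y-H\widehat\theta\|^2\le\tau^2n/5.
$$

Let $a,a'$ be the fitted coefficients of $Z_{1,j},Z_{2,j}$, and put $\alpha=1-a'\sin\delta_j/\pi_{j-1}$. By (10), the vector $y-H\widehat\theta$ consists of the training values of a variable in $\alpha Y+\mathcal L$, plus a combination of at most $k$ columns $G_i$ with $i\ge j$.

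Apply (G4), and the law of large numbers on the fixed space spanned by $Y$ and $\mathcal L$. They give

$$
\|y-H\widehat\theta\|^2\ge(1-o_{\mathbb P}(1))\,n\tau^2\alpha^2.
$$

Hence $a'\sin\delta_j\ge\pi_{j-1}/2$ with probability tending to one. Conditioning the test error on $(G_j,s_j)$ now yields

$$
\mathcal R(\widehat w)\ge\mathbb E_{s_j}(a+a's_j\cos\delta_j)^2
\ge4p_j(1-p_j)a'^2\cos^2\delta_j
\ge\frac{\pi_{j-1}^2p_j}{4\sin^2\delta_j}
\ge\frac{c\,\pi_{j-1}^2\tau^2\mu_j}{\sqrt S}.
$$

The right side diverges. Meanwhile $X^{(j)}-X^{(j-1)}\to0$ in $L^2$, because only $Z_{2,j}$ changes and $\delta_j,p_j\to0$.

**Step 3: passing to one law.** Fix a sample size. Among inputs on this probability space with the prescribed marginals, the condition

$$
\mathbb P\{\mathcal R(\widehat w)>j\}>1-1/j \tag{11}
$$

is open in $L^2$. Indeed, if inputs converge in $L^2$, then their designs converge in probability and their second moments converge. The limiting Gram matrix is almost surely invertible. So $\widehat w$ and $\mathcal R(\widehat w)$ converge in probability, and the probability in (11) is lower semicontinuous.

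Choose $n_j>n_{j-1}$ inductively, with $\delta_j,p_j$ given by Step 2 at $n=n_j$. Take $n_j$ large enough that:

- $X^{(j)}$ satisfies (11) at sample size $n_j$;
- $\delta_j\le\pi/4$, $p_j\le1/2$, and $\sin^2\delta_j\le2^{-j}\mu_j$;
- $\|X^{(j)}-X^{(j-1)}\|_{L^2}\le2^{-j}\min_{i<j}\epsilon_i$.

Here $\epsilon_1=1$. For $i\ge2$, the number $\epsilon_i>0$ is the radius of a ball around $X^{(i)}$ on which (11) holds with index $i$ and sample size $n_i$.

The limit of $X^{(j)}$ lies in each of these balls. It is the member of the family in Step 1 with the chosen parameters, so both of its marginal tasks are benign. ∎

## Appendix D. Proofs for Independent Noise

Use the coarse split. For a test head $h$, put $\ell=h^\top(H^\top H+SI)^{-1}h$.

Let $M=H^\top T^{-1}H$. Then $K^{-1}H=T^{-1}H(I+M)^{-1}$. On the event (3), the quantity $\|K^{-1}Hh\|^2$ is therefore within constant factors of $S^{-1}h^\top M(I+M)^{-2}h$. Similarly, $\ell$ is within constant factors of $S^{-1}h^\top(I+M)^{-1}h$. Consequently,

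$$
\|K^{-1}Hh\|^2\le C\ell,\qquad\text{and}\qquad
\|K^{-1}Hh\|^2\ge c\ell\ \text{ if }H^\top H\succeq\tfrac S{16}I. \tag{12}
$$

### D.1 Theorem 4, part 1

**Lemma 8.** *Under every coupling, $\mathbb E^\circ[\mathbb E_X\ell]\le C(\Psi/S+k/n)$.*

*Proof.* Condition on the first $\lfloor n/2\rfloor$ samples, on the event of Lemma 7, and let $\Pi$ be the resulting matrix. The remaining samples and the test point give $N\ge n/2$ independent, identically distributed vectors $x_i=\Pi^{1/2}h_i$. Let $W$ be the matrix with these rows, and put

$$
\ell_i=x_i^\top\Big(I+\sum_{j\ne i}x_jx_j^\top\Big)^{-1}x_i,\qquad \Gamma=(I+WW^\top)^{-1}.
$$

For the test point, $\ell_i=\ell$. Moreover $\Gamma_{ii}=1/(1+\ell_i)$, and $\sum_i\ell_i/(1+\ell_i)\le k$ as in (5).

For $q\ge0$, obtain $x_i^{(q)}$ by deleting the top $q$ principal components from each of the two Gaussian summands of $x_i$. Put $M_q=\max_i\|x_i^{(q)}\|^2$. Then $M_q=0$ for $q\ge k$. For $q<k$, (G3) and a union bound give

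$$
\mathbb EM_q\le C\Big(\sum_{q<j\le k}\nu_j+L\nu_{q+1}\Big). \tag{13}
$$

Order the leverages as $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$. For $1\le q\le N/4$, let $A$ index the largest $4q$ of them. The submatrix $W_A$ is the sum of a matrix of rank at most $2q$ and a matrix of squared Frobenius norm at most $4qM_q$. Its $(3q+1)$th squared singular value is thus at most $4M_q$.

A principal block of the inverse of a positive definite matrix dominates the inverse of that block. Hence

$$
\frac{4q}{1+\ell_{(4q)}}\ge\operatorname{tr}\Gamma_{AA}\ge\operatorname{tr}(I+W_AW_A^\top)^{-1}\ge\frac q{1+4M_q}.
$$

So $\ell_{(4q)}\le3+16M_q$. Also $\ell_{(1)}\le M_0$. Since $\min(x,3)\le4x/(1+x)$ for $x\ge0$,

$$
\sum_i\ell_i=\sum_i\min(\ell_i,3)+\sum_i(\ell_i-3)_+\le4k+64\sum_{q<k}M_q.
$$

By (13), the expectation of the right side is at most

$$
4k+C\sum_{j\le k}(j+L)\nu_j\le C(k+n\Psi/S).
$$

Divide by $N$ and use exchangeability. ∎

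To prove part 1, split $\mathbf XX$ into its head and tail contributions. The head is controlled by (12) and Lemma 8.

Let $t_i$ be the training tails and $t$ the test tail. On (3), the tail contributes at most $2S_-^{-2}\mathbb E_X\sum_i(t_i^\top t)^2$ to $\mathcal V$. Separating the two inputs shows that $\mathbb E(t_i^\top t)^2$ is at most twice the sum of the squared tail variances, which is $o(S^2/n)$. The tail contribution therefore has expectation $o(1)$. ∎

### D.2 Theorem 4, part 2

If $m=0$, Lemma 6 gives $\Psi=o(S)$ and there is nothing to prove. Assume $m\ge1$.

**Step 1: two couplings.** For $j\le m$, put $\delta_j^2=S/(2n\mu_j)\le1/2$ and $\rho_j=\sqrt{1-\delta_j^2}$. With independent standard Gaussians $G_j,G_j'$, set

$$
Z_{1,j}=\rho_jG_j+\delta_jG_j',\qquad Z_{2,j}=s_jG_j.
$$

All other coordinates are independent. The signs are constant on disjoint blocks $B\subset\{1,\dots,m\}$ and equal $1$ outside them. Block $B$ has sign $-1$ with probability $|B|/(8n)$. We use two rules.

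- **(a)** The blocks are all the singletons, and $s_j=-1$ exactly when $|G_j|>z$, where $\mathbb P(|G_j|>z)=1/(8n)$.
- **(b)** The blocks are $\{1\}$ and the integer intervals $(2^{i-1},2^i]$ with $i\ge1$ and $2^i\le m$. Their signs come from independent coins.

Both rules preserve the marginals. Put $\omega_j=\mathbb E[G_j^2\mathbf 1\{s_j=-1\}]$ and $a_B=\min_{j\in B}\mu_j\omega_j$.

Under (a), $\omega_j\ge z^2/(8n)\ge L/(8n)$. Under (b), $\omega_j=|B|/(8n)$ for $j\in B$, and monotonicity of $\mu_j$ gives

$$
\sum_{j\le m}j\mu_j\le8\sum_B|B|^2\min_{j\in B}\mu_j.
$$

One of the two rules therefore satisfies

$$
\sum_B|B|a_B\ge\frac cn\sum_{j\le m}(j+L)\mu_j\ge c\Psi-o(S), \tag{14}
$$

where the last step uses Lemma 6. Fix that rule.

**Step 2: the leverage is large.** For $v\in\mathbb R^m$, define a head coefficient $\theta(v)$ by

$$
\theta(v)^\top h=\sum_{j\le m}v_j\sqrt{\mu_j}\,(Z_{1,j}-\rho_jZ_{2,j})
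=v^\top\Big(\sqrt{\tfrac S{2n}}\,G'+J\Big),
$$

where $J_j=\rho_j\sqrt{\mu_j}(1-s_j)G_j$. Then $\|\theta(v)\|^2\le2\|v\|^2$. The coordinates of $J$ are centered, uncorrelated, and independent of $G'$, with $\mathbb EJ_j^2\ge2\mu_j\omega_j$.

Let $N_B$ count the training rows on which block $B$ has sign $-1$. Let $E_B\subset\mathbb R^B$ be the orthogonal complement of the training values of $J_B$, and put $E=\bigoplus_BE_B$. Then $\dim E_B\ge|B|-N_B$.

By (G1), with probability tending to one, the training matrix of $G'$ has norm at most $2\sqrt n$. In that case every $v\in E$ satisfies

$$
\|H\theta(v)\|^2+S\|\theta(v)\|^2\le4S\|v\|^2.
$$

Since $\ell=\sup_\theta(\theta^\top h)^2/(\|H\theta\|^2+S\|\theta\|^2)$, it follows that

$$
\mathbb E_X\ell\ge\frac{\mathbb E_X\|P_EJ\|^2}{4S}\ge\frac1{2S}\sum_B(|B|-N_B)a_B.
$$

We have $\mathbb EN_B=|B|/8$. By Markov's inequality, $\sum_BN_Ba_B\le\frac12\sum_B|B|a_B$ with probability at least $3/4$. On this event, (14) gives $\mathbb E_X\ell\ge c\Psi/S-o(1)$.

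**Step 3: from leverage to variance.** Let $H^\circ$ be the head design with every sign replaced by $1$. Its rows are Gaussian with covariance at least $\frac S{4n}I$. Indeed, the $j$th pair has smallest eigenvalue at least $\mu_j(1-\rho_j)\ge\mu_j\delta_j^2/2$, and the other head variances exceed $S/n$.

The expected number of rows on which $H$ and $H^\circ$ differ is at most $m/8$. With probability tending to one, there are at most $\sqrt{nk}=o(n)$ such rows. Apply (G1) to the whitened $H^\circ$, with a union bound over the $e^{o(n)}$ possible sets of deleted rows. This gives $H^\top H\succeq\frac S{16}I$ with probability tending to one.

The test tail is centered and independent of the test head, so the cross term in $\mathcal V$ vanishes. By (12), $\mathcal V\ge\mathbb E_X\|K^{-1}Hh\|^2\ge c\,\mathbb E_X\ell$. ∎

### D.3 Corollary 5

**Sufficiency.** By Theorem 4, it remains to control the bias. Let $\Sigma_J=\operatorname{Cov}(X)$ and $\widehat\Sigma=\mathbf X^\top\mathbf X/n$. Let $b_\perp$ be the projection of $b$ onto $\ker\mathbf X$. The bias is

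$$
b_\perp^\top\Sigma_Jb_\perp=b_\perp^\top(\Sigma_J-\widehat\Sigma)b_\perp\le\|b\|^2\|\Sigma_J-\widehat\Sigma\|.
$$

Rescale so that $\max_r\|\Sigma_r\|=1$. Then $\operatorname{tr}\Sigma_J=o(n)$. Fix $\epsilon\in(0,1)$.

Only $d=o(n)$ coordinates have variance above $\epsilon$. They form a vector of bounded sub-Gaussian norm, so their block of $\Sigma_J-\widehat\Sigma$ has norm $O_{\mathbb P}(\sqrt{d/n})$ (Vershynin, 2012, Remark 5.40). On the remaining coordinates, (G2) applied to each input bounds the blocks of both matrices by $C\epsilon+o_{\mathbb P}(1)$. Positive semidefiniteness bounds the off-diagonal blocks by $C\sqrt\epsilon+o_{\mathbb P}(1)$. Since $\epsilon$ is arbitrary, the bias tends to zero in probability.

**Necessity.** We use the argument of Liu and Xia (2026, Appendix A.1). Given the design, the excess risk is $\|x+\zeta\|^2$, where $x$ is fixed and $\zeta$ is centered Gaussian with $\mathbb E\|\zeta\|^2=\sigma^2\mathcal V$. Since $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$, the Paley–Zygmund inequality gives

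$$
\mathbb P\{\|\zeta\|^2\ge\sigma^2\mathcal V/2\}\ge1/12.
$$

By the inequality of Anderson (1955), the shift by $x$ cannot decrease this probability. If $\Psi/S\not\to0$, Theorem 4(2) thus rules out benignity.

**Fixed spectra.** Put $S(t)=\sum_{j>t}(\lambda_{1,j}+\lambda_{2,j})$. The first paragraph of the proof of Lemma 6 gives $S(\lfloor n/2\rfloor)-S(n)=o(S(n))$. The monotone function $S(t)$ is therefore slowly varying. Consequently $S(n)=n^{-o(1)}$, and Karamata's theorem gives $\sum_{t=0}^{n-1}S(t)\sim nS(n)$ (Bingham et al., 1987). Hence

$$
n\Psi\le\sum_{t=0}^{n-1}\big(S(t)-S(n)\big)+S(0)\log n=o(nS(n)).\qquad∎
$$

## References

- R. Adamczak, G. Lecué, Z. Shang, and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
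- P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.
- D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
- N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
- F. Koehler, L. Zhou, D. J. Sutherland, and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
- G. Lecué and Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873, 2022.
- H. Liu and X. Xia. Benign overfitting under heterogeneous input fusion. arXiv:2610.09340, 2026.
- E. L. Melnick and A. Tenenbein. Misspecifications of the normal distribution. *Amer. Statist.* 36, 1982.
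- J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
- O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR* 16, 2015.
- O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.
- A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. *JMLR* 24, 2023.
- T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29, 2023.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- L. Zhou, Z. Dai, F. Koehler, and N. Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188, 2023.
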